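\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Max-Min Fair Allocation with Convex Bi-Lipschitz Costs: Superlinear Convergence and Round Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a max-min fair allocation among $n$ agents can be found when each round posts a feasible allocation and returns the exact cost of every agent. The costs are convex and decreasing, with known slope bounds of ratio $\kappa\geq2$. Wu, Ren, Hong and Shi proved linear convergence in this setting, which gives $O(\kappa^2L)$ rounds for relative accuracy $e^{-L}$. We show that $\Theta(L/\ln L)$ rounds are necessary and sufficient for deterministic algorithms whenever $L\geq\max\{\ln5,\ln^3\kappa\}$, with constants independent of both $n\geq2$ and $\kappa$. For fixed $n$ and $\kappa$, the leading constant is one. For sensor scheduling under an average rate constraint, where the slopes may be unbounded, we find the fair rates exactly in finitely many rounds.
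\end{abstract}

\section{Introduction}
Sensors that report to a remote estimator over a common wireless channel compete for bandwidth. A higher transmission rate lowers the estimation error of one process and leaves less for the others. When every process must be tracked well, it is natural to choose the rates so that the largest error is as small as possible.

The best trade-off between rate and error for one sensor is attained by a randomized threshold policy~\cite{chakravorty}. Wu, Ren, Hong and Shi~\cite{wu} used this structure to treat fair scheduling as a max-min resource allocation problem. Their allocator posts a feasible allocation, collects the costs, and moves resource toward the agents whose costs are high. Their main convergence result~\cite[Theorem~3]{wu} contracts the squared error by a factor $1-\kappa^{-2}$ per round at best, where $\kappa$ is the ratio of the slope bounds. Relative accuracy $\varepsilon=e^{-L}$ thus takes $O(\kappa^2L)$ rounds. Zhong et al.~\cite{zhong} extended the model to a family of fairness criteria and solved it with a subgradient method.

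Several known techniques reduce the dependence on $\kappa$. The update in~\cite{wu} is a projected gradient step for a separable potential, so acceleration~\cite{nesterov} gives $O(\sqrt\kappa\,(L+\ln\kappa))$ iterations. The selection method of Frederickson and Johnson~\cite{fj} and the scaling method of Hochbaum~\cite{hochbaum} need $O(nL)$ single evaluations regardless of $\kappa$. These bounds remain linear in $L$. Allocation with noisy or time-varying feedback is studied in~\cite{fontaine,wang}, where the criterion is regret.

For one scalar equation, convexity is known to allow more. Newton and secant iterations converge superlinearly without smoothness~\cite[Theorem~A.1]{aravkin}, and Radzik~\cite{radzik} bounded Newton's method by trading the decrease of the residual against that of the slope. The recent work~\cite{root} studies minimax-optimal root finding for a monotone concave function with a bounded slope ratio, and gives a globally superlinear method that uses supporting slopes. We claim no novelty for the scalar case.

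The scalar results do not settle the allocation problem. The cost level at which the agents should meet is unknown, and nesting one root search inside another multiplies the numbers of steps. Moreover, a scalar method is slow at the scales where the slope changes sharply. One agent has few such scales, but in a large population some agent may be slow at every scale. In this work, we remove this obstacle by letting each agent locate its slope changes before the common search reaches them.

Our contributions are the following.
\begin{enumerate}
\item Under the assumptions of~\cite[Theorem~3]{wu}, we obtain a superlinear guarantee that is uniform in the number of agents (\textbf{Theorem~\ref{th:look}}). With the lower bounds of \textbf{Theorem~\ref{th:lower}}, it determines the deterministic round complexity up to an absolute constant when $L\geq\ln^3\kappa$, and up to a factor $O(\ln(2+\ln\kappa))$ otherwise (\textbf{Theorem~\ref{th:main}}). Here $n\geq2$, $\kappa\geq2$ and $\varepsilon\leq1/5$.
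\item Under the same assumptions, we give a feasible iteration whose error after $t$ steps is at most $2(20n^4\kappa^4/t)^t$ (\textbf{Theorem~\ref{th:secant}}). For fixed $n$ and $\kappa$, its number of rounds has the optimal leading constant.
\item For sensor scheduling under an average rate constraint, we replace the approximate solution of~\cite[Theorem~4]{wu} by an exact one. It takes $O(\ln(n\xi))$ rounds, where $\xi$ is the longest transmission interval of an active sensor in the fair schedule (\textbf{Theorem~\ref{th:sensor}}).
\end{enumerate}

Section~II treats the general allocation problem, Section~III treats sensor scheduling, and Section~IV concludes. Two longer proofs are in the Appendix.

\emph{Notations}: Vectors are bold, and $\bm1$ is the all-ones vector. Inequalities and minima of vectors are componentwise. The box $[\bm l,\bm u]$ is $\{\bm x:\bm l\leq\bm x\leq\bm u\}$, and its width is $\bm1^\top(\bm u-\bm l)$. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

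\section{The Fair Allocation Problem}

\subsection{Problem Setup and Main Result}
Agent $i\in\{1,\dots,n\}$, $n\geq2$, has cost $J_i(r_i)$ when it receives resource $r_i$.

\begin{problem}\label{pb}
Minimize $\max_iJ_i(r_i)$ over
\[
\mathcal R=\{\bm r:\bm1^\top\bm r\leq R,\ \underline{\bm r}\leq\bm r\leq\overline{\bm r}\},
\]
where $B:=R-\bm1^\top\underline{\bm r}>0$.
\end{problem}

\begin{assumption}[Monotonicity]\label{as:mono}
Each $J_i$ is continuous and strictly decreasing. The value $+\infty$ is allowed at $\underline r_i$.
\end{assumption}

\begin{assumption}[Convexity and Slope Bounds]\label{as:conv}
Each $J_i$ is finite, positive and convex, and
\[
\alpha|r-r'|\leq|J_i(r)-J_i(r')|\leq\beta|r-r'|
\]
for known $\alpha,\beta>0$ with $\kappa:=\beta/\alpha\geq2$.
\end{assumption}

These are the hypotheses of~\cite[Theorem~3]{wu}, whose step size is also chosen from $\alpha$ and $\beta$. The condition $\kappa\geq2$ can be met by enlarging $\beta$. That theorem shows that projecting $\bm r+\sigma\bm J(\bm r)$ onto $\mathcal R$ is a contraction for small $\sigma>0$. We denote its fixed point by $\bm r^\star$.

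In a \emph{round}, the allocator posts some $\bm r\in\mathcal R$ and receives the exact values $J_1(r_1),\dots,J_n(r_n)$. Computation between rounds is not counted. Let $T(n,\kappa,\varepsilon)$ be the least number of rounds in which a deterministic allocator, given $\mathcal R$, $\alpha$ and $\beta$, can output $\hat{\bm r}\in\mathcal R$ with $\|\hat{\bm r}-\bm r^\star\|_2\leq\varepsilon B$ on every instance satisfying Assumptions~\ref{as:mono} and~\ref{as:conv}. Throughout,
\[
L=\ln(1/\varepsilon),\qquad\Gamma=\ln\kappa,\qquad m=\min\{n,\kappa\}.
\]

\begin{theorem}\label{th:main}
For $n\geq2$, $\kappa\geq2$ and $0<\varepsilon\leq1/5$, the number $T=T(n,\kappa,\varepsilon)$ satisfies
\begin{align}
T&=O\Big(\ln m+\frac{L}{\ln(2+L/\Gamma^2)}\Big),\label{eq:upper}\\
T&=\Omega\Big(\frac{\ln m}{\ln(2+\ln m)}+\frac{L}{\ln(2+L/\Gamma)}\Big).\label{eq:lower}
\end{align}
Moreover,
\begin{enumerate}
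\item if $L\geq\Gamma^3$, then $T=\Theta(L/\ln L)$;
\item for fixed $n$ and $\kappa$, $T=(1+o(1))L/\ln L$ as $\varepsilon\to0$.
\end{enumerate}
\end{theorem}

The proof is completed at the end of this section.

\begin{remark}
Since $\ln m\leq\Gamma$ and $2+L/\Gamma\leq(2+\Gamma)(2+L/\Gamma^2)$, the bounds~\eqref{eq:upper} and~\eqref{eq:lower} always agree up to a factor $O(\ln(2+\Gamma))$.
\end{remark}

We use the variable $\bm x=(\bm r-\underline{\bm r})/B$. The budget becomes $1$ and the box becomes $[\bm0,\bm b]$, where $b_i=\min\{1,(\overline r_i-\underline r_i)/B\}$. Agents with $b_i=0$ are left out. If $\bm1^\top\bm b\leq1$, the answer is $\bm b$, so we assume $\bm1^\top\bm b>1$. Under Assumption~\ref{as:conv}, we divide the costs by $\alpha B$, so that all slopes lie in $[-\kappa,-1]$.

\subsection{Level Characterization}
The \emph{demand} $D_i(\lambda)$ is the point of $[0,b_i]$ at which $J_i$ is closest to $\lambda\in\mathbb R$. It is continuous and nonincreasing in $\lambda$, and
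\begin{equation}\label{eq:demand}
\begin{aligned}
J_i(x)>\lambda&\ \Rightarrow\ x\leq D_i(\lambda),\\
J_i(x)\leq\lambda&\ \Rightarrow\ x\geq D_i(\lambda).
\end{aligned}
\end{equation}
The next lemma is the usual water-filling description.

\begin{lemma}\label{le:level}
Under Assumption~\ref{as:mono}, there is a unique $\bm x^\star\in[\bm0,\bm b]$ with $\bm1^\top\bm x^\star=1$ such that, for some $\lambda^\star$ and all $i$,
\begin{equation}\label{eq:balance}
\begin{aligned}
x_i^\star>0&\ \Rightarrow\ J_i(x_i^\star)\geq\lambda^\star,\\
x_i^\star<b_i&\ \Rightarrow\ J_i(x_i^\star)\leq\lambda^\star.
\end{aligned}
\end{equation}
It solves Problem~\ref{pb}, and under Assumption~\ref{as:conv} it corresponds to $\bm r^\star$. If $\bm1^\top\bm D(\lambda)\geq1$, then $\bm x^\star\leq\bm D(\lambda)$. If $\bm1^\top\bm D(\lambda)\leq1$, then $\bm x^\star\geq\bm D(\lambda)$.
\end{lemma}
\begin{IEEEproof}
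Condition~\eqref{eq:balance} says that $\bm x^\star=\bm D(\lambda^\star)$. Existence follows from the intermediate value theorem. Any two demand vectors are comparable, which gives uniqueness and the last two statements.

Suppose that a feasible $\bm x$ has a smaller maximum cost, and let $i$ have the largest cost at $\bm x^\star$. Then $x_i>x_i^\star$, so $x_j<x_j^\star$ for some $j$. This gives the contradiction $J_j(x_j)>J_j(x_j^\star)\geq\lambda^\star\geq J_i(x_i^\star)$.

For positive costs, $\lambda^\star>0$ because some $x_i^\star<b_i$. Hence $\bm J(\bm x^\star)^\top(\bm x-\bm x^\star)\leq\lambda^\star\bm1^\top(\bm x-\bm x^\star)\leq0$ for all feasible $\bm x$. This is the fixed-point condition of the projected update.
\end{IEEEproof}

We call $\bm x^\star$ the \emph{fair point}. The definition applies to any box and budget. If the budget equals the sum of the lower or of the upper bounds, the fair point is that corner. By~\eqref{eq:balance}, $\bm x^\star$ remains the fair point of every smaller box that contains it.

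\begin{lemma}\label{le:stab}
Let $\bm J$ and $\bm M$ be finite costs satisfying Assumption~\ref{as:mono}, with fair points $\bm x^\star$ and $\bm y$ for the same box and budget. If the numbers $J_i(y_i)-M_i(y_i)$ lie in an interval of length $E$, then $|J_i(y_i)-J_i(x_i^\star)|\leq E$ for every $i$.
\end{lemma}
\begin{IEEEproof}
Every index at which the two points differ belongs to a pair $i,j$ with $y_i<x_i^\star$ and $y_j>x_j^\star$. By~\eqref{eq:balance}, $J_i(x_i^\star)\geq J_j(x_j^\star)$ and $M_i(y_i)\leq M_j(y_j)$. Therefore
\begin{multline*}
[J_i(y_i)-J_i(x_i^\star)]+[J_j(x_j^\star)-J_j(y_j)]\\
\leq J_i(y_i)-J_j(y_j)\leq E.
\end{multline*}
Both brackets are positive.
\end{IEEEproof}

\subsection{Rank-Based Localization}
We first need to shrink a box around $\bm x^\star$. We use the pruning idea of Frederickson and Johnson~\cite{fj}, arranged so that every round respects the budget.

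\begin{lemma}\label{le:batch}
Let $\bm l$ be feasible, $S=1-\bm1^\top\bm l>0$, and $\bm y\in[\bm l,\bm b]$. Suppose that $y_i-l_i\leq S$ for all $i$ and $\bm1^\top(\bm y-\bm l)\leq jS$ for a positive integer $j$. Then $\bm J(\bm y)$ can be obtained in $2j-1$ rounds that post points of $[\bm l,\bm y]$.
\end{lemma}
\begin{IEEEproof}
Go through the agents in order, and open a new group whenever the sum of $y_i-l_i$ over the current group would exceed $S$. Two consecutive groups together exceed $S$, so there are fewer than $2j$ groups. For each group, post $y_i$ for its members and $l_i$ for the other agents.
\end{IEEEproof}

For a box $[\bm l,\bm u]$ of width $W$, cut each side into four equal pieces. The key of each of the first three pieces is the cost at its right end, and the key of the fourth is $-\infty$. For $0\leq s\leq W$, let $\bm\pi(s)$ be the point reached from $\bm l$ by filling a total length $s$ of pieces in order of decreasing key.

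\begin{algorithm}[t]
\caption{One phase of localization}\label{al:box}
\begin{algorithmic}[1]
\State $S\gets1-\bm1^\top\bm l$; \ $\bm u\gets\min\{\bm u,\bm l+S\bm1\}$
\State $\bm h\gets\bm u-\bm l$; \ $W\gets\bm1^\top\bm h$
\If{$S=0$}
\State stop with $\bm x^\star=\bm l$
\ElsIf{$S\leq W/4$}
\State evaluate $\bm J$ at $\bm y=\bm l+(2S/W)\bm h$
\State sort the agents by decreasing $J_i(y_i)$; the pivot is the first at which the running sum of $h_i$ reaches $W/2$
\State $u_i\gets y_i$ for the pivot and all later agents
\Else
\State evaluate $\bm J$ at $\bm l+j\bm h/4$ for $j=1,2,3$
\State $(\bm l,\bm u)\gets\big(\bm\pi(S-W/4),\ \min\{\bm u,\bm\pi(S)+\bm h/4\}\big)$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pr:box}
Under Assumption~\ref{as:mono}, repeat Algorithm~\ref{al:box} from a box in $[\bm0,\bm b]$ of width $W_0$ that contains $\bm x^\star$. The box in force at round $t$ contains $\bm x^\star$ and the posted allocation, and has width at most $2^{1-t/9}W_0$. One can take $W_0\leq n$. Under Assumption~\ref{as:conv}, one preliminary round gives $W_0\leq m$.
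\end{proposition}
\begin{IEEEproof}
Since $\bm1^\top(\bm x^\star-\bm l)=S$, the first line keeps $\bm x^\star$ in the box, and $S\leq W$.

Let $S\leq W/4$. Suppose that $x_i^\star>y_i$ for the pivot or a later agent. By~\eqref{eq:demand}, $J_i(y_i)>\lambda^\star$, and hence $x_j^\star\geq y_j$ for all $j$ up to and including the pivot. This gives $\bm1^\top(\bm x^\star-\bm l)>(2S/W)(W/2)=S$, a contradiction. Thus the new box contains $\bm x^\star$. Sides of total length more than $W/2$ are at least halved, so the new width is at most $3W/4<2^{-3/9}W$. By Lemma~\ref{le:batch}, the phase takes at most three rounds.

Let $S>W/4$. Filling exactly the pieces with key above $\lambda^\star$ gives a point $\bm\pi(s)$. By~\eqref{eq:demand}, $\bm\pi(s)\leq\bm x^\star\leq\bm\pi(s)+\bm h/4$. Summing gives $S-W/4\leq s\leq S$, so the new box contains $\bm x^\star$. Its width is at most $W/2$, and the phase takes at most $1+3+5=9$ rounds. The two cases give the stated bound.

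The box $[\bm0,\bm b]$ has width at most $n$. Under Assumption~\ref{as:conv}, post $\bm0$ and let $\bm y$ be the fair point of the costs $J_i(0)-\kappa x$, with level $\lambda$. From $J_i(0)-\kappa x\leq J_i(x)\leq J_i(0)-x$ we get $\bm y\leq\bm D(\lambda)\leq\kappa\bm y$. Lemma~\ref{le:level} gives $\bm x^\star\leq\min\{\bm b,\kappa\bm y\}$, and the entries of this vector sum to at most $m$.
\end{IEEEproof}

\subsection{Secant-Based Solution Seeking}
We now use convexity. Extend $J_i$ with slope $-\kappa$ to the left of $0$ and with slope $-1$ to the right of $b_i$. A \emph{node} is a point at which this convex function has been recorded. The initial nodes are $-1$, $0$, $b_i$ and $b_i+1$, which take $n+1$ rounds.

For $x\in[0,b_i]$, let $M_i(x)$ be the largest value at $x$ of a secant through two nodes that are both $\leq x$ or both $\geq x$. This lower model is used for line search in~\cite{orseau}. Between consecutive nodes, convexity shows that $M_i$ is the maximum of the extensions of the two neighboring chords. Thus $M_i$ is continuous, has slopes in $[-\kappa,-1]$, and agrees with $J_i$ at the nodes. It can only increase when nodes are added, and
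\begin{equation}\label{eq:model}
0\leq J_i(x)-M_i(x)\leq\kappa\,\mathrm{dist}(x,\text{nodes}).
\end{equation}

The iteration follows the pattern of Kelley's method~\cite{kelley}. At step $t=1,2,\dots$, post the fair point $\bm x(t)$ of the current models $\bm M^t$, and add $x_i(t)$ to the nodes of agent $i$.

\begin{theorem}\label{th:secant}
Under Assumptions~\ref{as:mono} and~\ref{as:conv}, for every $t\geq1$,
\[
\|\bm x(t+1)-\bm x^\star\|_1\leq2\,\big(20n^4\kappa^4/t\big)^t.
\]
\end{theorem}
\begin{IEEEproof}
Let $\bm a(t)$ be the demand vector of $\bm M^t$ at the true level $\lambda^\star$. Then $\bm a(t)\leq\bm x^\star$, and $g_t:=\bm1^\top(\bm x^\star-\bm a(t))\leq1$ is nonincreasing. By Lemma~\ref{le:level}, $\bm x(t)\geq\bm a(t)$. Both $\bm x(t)-\bm a(t)$ and $\bm x^\star-\bm a(t)$ are nonnegative with sum $g_t$, so
\begin{equation}\label{eq:gap}
\|\bm x(t)-\bm x^\star\|_\infty\leq g_t,\qquad\|\bm x(t)-\bm x^\star\|_1\leq2g_t.
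\end{equation}
We also have
\begin{equation}\label{eq:res}
x_i^\star-a_i(t)\leq J_i(x_i^\star)-M_i^t(x_i^\star).
\end{equation}
This is clear if $x_i^\star=0$. Otherwise it follows from $J_i(x_i^\star)\geq\lambda^\star$, because the slopes of $M_i^t$ are at most $-1$. If some $g_t$ vanishes, the iterates equal $\bm x^\star$ from then on, so we consider positive gaps only.

We first show that the gap cannot stall. Put
\[
\gamma=\frac1{2n\kappa},\quad\theta=\frac{\gamma}{n\kappa^2},\quad N=\lfloor n(2/\theta+1)\rfloor+1.
\]
From step $t$ on, the allocations of agent $i$ lie within $g_t$ of $x_i^\star$. At most $2/\theta+1$ of them are farther than $\theta g_t$ from all earlier nodes. Hence, at some step $s$ with $t\leq s<t+N$, every $x_i(s)$ is within $\theta g_t$ of a node. By~\eqref{eq:model} and Lemma~\ref{le:stab}, $|x_i(s)-x_i^\star|\leq\kappa\theta g_t$. Since $x_i(s)$ becomes a node,~\eqref{eq:model} and~\eqref{eq:res} give
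\begin{equation}\label{eq:stall}
g_{t+N}\leq g_{s+1}\leq n\kappa^2\theta g_t=\gamma g_t.
\end{equation}

We next charge each ratio $g_{t+1}/g_t$ to changes of slope, in the spirit of~\cite{radzik}. Fix $i$ and let $d_t=|x_i(t)-x_i^\star|$. If $d_t\leq\gamma g_{t+1}$, put $V_{i,t}=0$. Otherwise call step $t$ \emph{far}, and let $d_t'>d_t$ be the distance from $x_i^\star$ to the next node beyond $x_i(t)$. Let $V_{i,t}$ be the variation of the slope of $J_i$ over the points on that side of $x_i^\star$ at distances in $(\gamma g_{t+1},d_t')$. At these points, the slope of $J_i$ differs by at most $V_{i,t}$ from that of the secant through the two nodes. Integrating from $x_i(t)$ to $x_i^\star$ gives
\[
J_i(x_i^\star)-M_i^{t+1}(x_i^\star)\leq\kappa\gamma g_{t+1}+g_tV_{i,t}.
\]
By~\eqref{eq:model}, this also holds at steps that are not far. Summing over $i$ and using~\eqref{eq:res}, we obtain
\begin{equation}\label{eq:ratio}
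g_{t+1}/g_t\leq2\textstyle\sum_iV_{i,t}.
\end{equation}

Finally, we bound the overlap of the charges. List the far steps of agent $i$ on one side of $x_i^\star$ as $t_1<t_2<\cdots$. For $k'\geq k+N+1$,~\eqref{eq:gap} and~\eqref{eq:stall} give
\[
d_{t_{k'}}\leq\gamma g_{t_k+1}<d_{t_k}.
\]
As $x_i(t_k)$ is a node, it follows that $d'_{t_{k'}}\leq d_{t_k}$. Consequently, for $k''\geq k+2N+2$,
\[
d'_{t_{k''}}\leq d_{t_{k+N+1}}\leq\gamma g_{t_k+1}.
\]
So intervals whose indices are congruent modulo $2N+2$ are disjoint. The slope of $J_i$ is monotone with total variation below $\kappa$, whence $\sum_tV_{i,t}\leq(2N+2)\kappa$. By~\eqref{eq:ratio},
\[
\sum_tg_{t+1}/g_t\leq4n\kappa(N+1)\leq20n^4\kappa^4.
\]
The inequality of arithmetic and geometric means now gives $g_{t+1}\leq(20n^4\kappa^4/t)^t$, and~\eqref{eq:gap} finishes the proof.
\end{IEEEproof}

\subsection{Solution Seeking with Look-Ahead}
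Theorem~\ref{th:secant} says nothing until $t$ exceeds a power of $n\kappa$. The following method removes this delay. Fix an integer $q\geq4$.

\subsubsection{Preparation}
Use Proposition~\ref{pr:box} to reach a box of width at most $1$ in $O(\ln m)$ rounds. The entries of any point of this box sum to at most $2$. By Lemma~\ref{le:batch} with $\bm l=\bm0$, such a point can be evaluated in three rounds. Translate the box to $[\bm0,\bm h]$, where $h_i\leq1$, and reduce the budget accordingly.

Evaluate $\bm J(\bm h)$ and continue each $J_i$ beyond $h_i$ with slope $-1$. Let $f_i$ be the piecewise linear interpolant of this function at the multiples of $\varepsilon^2/(4\kappa)$. Then $f_i$ is convex, and its right derivative $-s_i$ satisfies $1\leq s_i\leq\kappa$. A \emph{query} at $x$ returns $f_i(x)$ and $s_i(x)$. It needs two values of $J_i$, so six rounds provide one query for every agent. Let $\bm z^\star$ be the fair point of $\bm f$ on $[\bm0,\bm h]$. Since $0\leq f_i-J_i\leq\varepsilon^2/4$, Lemma~\ref{le:stab} gives
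\begin{equation}\label{eq:grid}
\|\bm z^\star-\bm x^\star\|_\infty\leq\varepsilon^2/4.
\end{equation}

\subsubsection{Cells and labels}
Fix an agent and drop its index. Put
\[
\delta=\frac1{16q^2},\qquad\eta=\frac1{4q},\qquad K=\lceil32q^2\Gamma\rceil,
\]
and let $c(x)=\lfloor\log_{1+\delta}s(x)\rfloor$. This function is nonincreasing, with values in $\{0,\dots,K\}$. The \emph{labels} of an interval $I=[a,a']$ are the integers $c(a')+1,\dots,c(a)$, and its \emph{weight} $w(I)$ is their number. Call $I$ \emph{heavy} if $w(I)\geq2q$ and \emph{light} otherwise. On a light interval, any two slopes have ratio at most $(1+\delta)^{2q}\leq1+\eta$.

A \emph{cell} of depth $d$ is an interval $[jq^{-d},(j+1)q^{-d}]\subseteq[0,1]$ with $j$ an integer. Its labels are partitioned among its $q$ children. A \emph{turn} consists of at most four queries.

\begin{lemma}\label{le:resolve}
Let $I$ be a heavy cell with queried endpoints. In at most $q$ turns, one can find the labels of all children of $I$, and write $I$ as a union of heavy children and light intervals, all with queried endpoints. One turn suffices if some child has weight $w(I)$.
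\end{lemma}
\begin{IEEEproof}
Write $I=[a,a']$, $P=(1+\delta)^{c(a)}$ and $Q=(1+\delta)^{c(a')}$. The mean $\bar s$ of $s$ over $I$ is known from $f(a)$ and $f(a')$. Suppose that child $j\in\{0,\dots,q-1\}$ has all the labels. Then $s\in[P,(1+\delta)P)$ to its left and $s\in[Q,(1+\delta)Q)$ to its right. Hence
\[
(P-Q)\frac jq\leq\bar s-Q\leq(P-Q)\frac{j+1}q+\delta P.
\]
Since $P/Q\geq1+w(I)\delta$, we have
\[
\frac{q\delta P}{P-Q}\leq q\delta+\frac q{w(I)}\leq1.
\]
Thus $j\leq q(\bar s-Q)/(P-Q)\leq j+2$, which leaves at most three consecutive candidates for $j$.

In the first turn, query the endpoints of the candidates. If one has all the labels, the parts of $I$ on its two sides have weight zero, and we are done. Otherwise, query the endpoints of all children in at most $q-1$ further turns.
\end{IEEEproof}

A heavy cell is \emph{resolved} once this procedure is complete. Light cells are never resolved.

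\subsubsection{The algorithm}
Let $\rho_k=\kappa q^{-k}$, and let $\nu$ be the least integer with $q^\nu>4\kappa$. Let $k_1$ be the least integer with $\rho_{k_1}\leq\varepsilon^2/4$. The allocator keeps an estimate $\bm p$.

At a stage $k\leq\nu$, the only \emph{root} of agent $i$ is $[0,1]$. At a stage $k>\nu$, its roots are the cells of depth $k-\nu$ that meet $[p_i-2\rho_k,p_i+2\rho_k]$ and have a resolved parent. Such cells are longer than $4\rho_k$, so there are at most two roots. Algorithm~\ref{al:look} cycles through the labels of each root. A cell below the root then receives turns in proportion to its weight.

\begin{algorithm}[t]
\caption{Solution seeking with look-ahead}\label{al:look}
\begin{algorithmic}[1]
\State query $0$ and $1$ for every agent; \ $\bm p\gets\bm0$
\For{$k=-3K^2,\dots,k_1-1$}
\For{all agents in parallel, and each heavy root $v$}
\State select the label of $v$ congruent to $k$ modulo $w(v)$
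\State follow this label down from $v$ to the first unresolved cell; if that cell is heavy, give it one turn
\EndFor
\If{$k\geq0$}
\State $M_i\gets$ piecewise linear interpolant of $f_i$ at all queried points, for every $i$
\State $\bm p\gets$ fair point of $\bm M$ on $[\bm0,\bm h]$; query $\bm p$
\EndIf
\EndFor
\State \Return $\bm p$, translated back
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:look}
Let Assumptions~\ref{as:mono} and~\ref{as:conv} hold, let $q\geq4$ be an integer, and let $0<\varepsilon<1$. Algorithm~\ref{al:look} returns a feasible point within Euclidean distance $\varepsilon$ of $\bm x^\star$. Including the preparation, its number of rounds is
\[
O\Big(\ln m+q^4\Gamma^2+\frac{L+\Gamma}{\ln q}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{ap:look}. Its main step shows that the head start of $3K^2$ stages is never used up, so no agent delays the others.

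\subsection{Lower Bounds and Optimality}

\begin{theorem}\label{th:lower}
Let $n\geq2$, $\kappa\geq2$ and $\bm b=\bm1$. Consider a deterministic allocator that stops after $t\geq1$ rounds. Its worst-case Euclidean error over the instances satisfying Assumptions~\ref{as:mono} and~\ref{as:conv} is
\begin{enumerate}
\item at least $\frac12\big(\min\{\frac14,\frac{\Gamma}{16(t+1)}\}\big)^{t+1}$;
\item at least $\frac14$ if $m\geq256(32t)^{2t+2}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. The first part is a scalar root-finding bound (compare~\cite{root}), which we prove for completeness. The second part comes from the budget constraint on each round.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Put $\zeta=L/\Gamma^2$. If $\zeta<4^5$, Proposition~\ref{pr:box} gives $T=O(\ln m+L)$, which is~\eqref{eq:upper}. Otherwise, apply Theorem~\ref{th:look} with $q=\lfloor\zeta^{1/5}\rfloor$. Then $q^4\Gamma^2\leq L\zeta^{-1/5}=O(L/\ln\zeta)$ and $\Gamma\leq L$, and~\eqref{eq:upper} follows again.

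We have $T\geq1$, because the fair point can be either of the first two unit vectors. The second part of Theorem~\ref{th:lower} gives $m<256(32T)^{2T+2}$, so $T=\Omega(\ln m/\ln(2+\ln m))$. The first part gives
\[
L-\ln2\leq(T+1)\ln\max\{4,16(T+1)/\Gamma\}.
\]
Treating the cases $T+1\leq L$ and $T+1>L$ separately, we obtain
\begin{equation}\label{eq:lead}
T+1\geq\frac{L-\ln2}{\ln(4+16L/\Gamma)}.
\end{equation}
This proves~\eqref{eq:lower}.

If $L\geq\Gamma^3$, then $\zeta\geq L^{1/3}\geq\Gamma\geq\ln m$. Both~\eqref{eq:upper} and~\eqref{eq:lower} are then of order $L/\ln L$. For fixed $n$ and $\kappa$, Theorem~\ref{th:secant} gives $T\leq(1+o(1))L/\ln L$, and~\eqref{eq:lead} gives the reverse inequality.
\end{IEEEproof}

\section{Application to Fair Sensor Scheduling}

\subsection{Problem Setup}
We take the model of~\cite[Section~III]{wu}. Sensor $i$ runs a steady-state Kalman filter, with error covariance $\overline P_i$, for a linear Gaussian process with system matrix $A_i$ and noise covariance $Q_i$. Each process is observable, and $(A_i,\sqrt{Q_i})$ is controllable. A transmission resets the remote error covariance to $\overline P_i$, and a silent step applies the map $X\mapsto A_iXA_i^\top+Q_i$. The average rates satisfy $\bm0\leq\bm r\leq\bm1$ and $\bm1^\top\bm r\leq R$, where $0<R<n$.

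Let $c_i(j)$ be the trace of the covariance after $j$ silent steps. At rate $r>0$, the optimal policy uses transmission intervals $\lfloor1/r\rfloor$ and $\lceil1/r\rceil$. With $k=\lfloor1/r\rfloor$, its average error is
\[
J_i(r)=r\sum_{j=0}^{k-1}c_i(j)+(1-kr)\,c_i(k),
\]
and this function is continuous and strictly decreasing; see~\cite[Section~III-B]{wu} and~\cite[Section~IV-A]{zhong}. It is affine between consecutive breakpoints $1/k$. The limit $J_i(0)$ may be infinite. Thus Assumption~\ref{as:mono} holds, while Assumption~\ref{as:conv} may fail. A round is an exact evaluation of these averages at proposed rates, as in~\cite{wu}, and is not a time slot.

\subsection{Exact Fair Allocation}
We work in the original units. Repeat Algorithm~\ref{al:box}. After each phase that ends with width at most $R$, perform the following test.
\begin{enumerate}
\item Evaluate $J_i$ at $l_i$, at $u_i$, and at the largest breakpoint in $[l_i,u_i]$ if there is one. Abandon the test if a value is infinite.
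\item Interpolate these values linearly, and post the fair point of the interpolants on $[\bm l,\bm u]$.
\item Stop if the reported costs satisfy~\eqref{eq:balance} for some level.
\end{enumerate}
No step size, slope bound or positive lower bound on the rates is needed.

\begin{theorem}\label{th:sensor}
Let $\bm r^\star$ be the fair point of the scheduling problem with $n\geq2$ sensors, and let $\xi=\max\{\lceil1/r_i^\star\rceil:r_i^\star>0\}$. The procedure stops after $O(\ln(n\xi))$ rounds and returns $\bm r^\star$ exactly.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{le:level}, only $\bm r^\star$ can pass the test. By Lemma~\ref{le:batch}, a test takes at most ten rounds. Proposition~\ref{pr:box} shows that the width falls below $1/(\xi(\xi+1))$ after $O(\ln(n\xi))$ rounds. The test is then performed, because $R\geq1/\xi$.

If $r_i^\star>0$, then $[l_i,u_i]\subset(1/(\xi+1),1]$. This side contains at most one breakpoint, so the interpolant equals $J_i$ on it. If $r_i^\star=0$, then $l_i=0$ and $J_i(0)\leq\lambda^\star<\infty$, so the interpolant is exact at $r_i^\star$. Hence $\bm r^\star$ satisfies~\eqref{eq:balance} for the interpolants on $[\bm l,\bm u]$. It is therefore the posted point, and it passes the test.
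\end{IEEEproof}

\section{Conclusion}
Convexity and slope bounds allow max-min fair allocation to converge superlinearly, with a guarantee that does not deteriorate as agents are added. For $L\geq\max\{\ln5,\ln^3\kappa\}$, the deterministic round complexity is $\Theta(L/\ln L)$. In rate-constrained sensor scheduling, the fair rates can be found exactly.

At lower accuracy, our bounds leave a gap of a factor $O(\ln(2+\ln\kappa))$. We also do not know whether the leading constant one can be attained uniformly in $n$. All results use exact cost reports, and noisy reports would need a different analysis.

\appendices
\section{Proof of Theorem~\ref{th:look}}\label{ap:look}
For agent $i$, let $N_k=[z_i^\star-\rho_k,z_i^\star+\rho_k]\cap[0,1]$. We prove two statements by a joint induction on $k\geq0$.
\begin{itemize}
\item[$(P_k)$] At the start of stage $k$, $|f_i(p_i)-f_i(z_i^\star)|\leq\rho_k$ for all $i$. In particular, $|p_i-z_i^\star|\leq\rho_k$.
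\item[$(E_k)$] After the turns of stage $k$, for every agent, each heavy cell of depth at most $k+1$ that meets $N_k$ is resolved.
\end{itemize}
Statement $(P_0)$ holds because $\rho_0=\kappa$ and $h_i\leq1$. Statement $(P_{k_1})$ refers to the returned point.

\subsection{The exploration stays ahead}

\begin{lemma}\label{le:ahead}
Statements $(P_0),\dots,(P_k)$ and $(E_0),\dots,(E_{k-1})$ imply $(E_k)$.
\end{lemma}
\begin{IEEEproof}
Suppose that a heavy cell $I_e$ of depth $e\leq k+1$ meets $N_k$ and is unresolved after stage $k$. Let $I_0\supset\dots\supset I_e$ be its chain of ancestors, and put $w_d=w(I_d)$. Then $K\geq w_0\geq\dots\geq w_e\geq2q$. Every cell of the chain meets $N_t$ for $0\leq t\leq k$.

Give the value $1/w_d$ to each turn spent on $I_d$. Let $V$ be the total value of the turns spent on the chain through stage $k$. We bound $V$ in two ways.

For a stage $t\leq k$, let $d(t)=\max\{0,t-\nu\}$. Let $\phi(t)\leq e$ be the depth of the first cell of the chain that is unresolved when stage $t$ starts. Then $d(t)\leq\phi(t)$. This is clear for $t\leq0$, and for $t\geq1$ statement $(E_{t-1})$ gives $\phi(t)>t$. If $t\leq\nu$, then $I_{d(t)}=[0,1]$ is the root. If $t>\nu$, then $I_{d(t)}$ has a resolved parent, and by $(P_t)$ it meets $[p_i-2\rho_t,p_i+2\rho_t]$. Thus $I_{d(t)}$ is a root at every stage $t\leq k$. The cell $I_{\phi(t)}$ receives a turn whenever it carries the label selected for this root.

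The label sets of $I_{d(t)}$ and $I_{\phi(t)}$ can only shrink with $t$, and each changes fewer than $K$ times. The stages therefore split into at most $2K$ runs of consecutive stages on which both sets are constant. Consider a run of $\Delta$ stages in which the root has weight $w$. Each of its labels is selected at least $\Delta/w-1$ times. The labels of $I_{\phi(t)}$ are among them, so the turns given to the chain in this run have total value at least $\Delta/w-1$. Summing over the runs,
\begin{equation}\label{eq:Vlow}
V\geq\sum_{t=-3K^2}^{k}\frac1{w_{d(t)}}-2K\geq K+\sum_{d=0}^{d(k)}\frac1{w_d}.
\end{equation}
In the last step, the negative stages contribute at least $3K$, and $d(t)$ takes each value $0,\dots,d(k)$ as $t$ runs from $0$ to $k$.

On the other hand, if $d<e$ and $w_{d+1}=w_d$, then $I_d$ receives at most one turn by Lemma~\ref{le:resolve}. There are at most $K$ other indices $d\leq e$. Each of these cells receives at most $q$ turns, of total value at most $q/w_d\leq1/2$. Since $e-d(k)\leq\nu+1$,
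\begin{equation}\label{eq:Vup}
V\leq\sum_{d=0}^{d(k)}\frac1{w_d}+\frac{\nu+1}{2q}+\frac K2.
\end{equation}
From $q\geq4$ we get $\nu\leq2+\Gamma$ and $K\geq512\Gamma$. As $\Gamma\geq\ln2$, this gives $(\nu+1)/(2q)<K/2$. So~\eqref{eq:Vup} contradicts~\eqref{eq:Vlow}.
\end{IEEEproof}

\subsection{Each stage gains a factor $q$}

\begin{lemma}\label{le:gain}
Statements $(P_k)$ and $(E_k)$ imply $(P_{k+1})$.
\end{lemma}
\begin{IEEEproof}
Let $\bm p$ be the old estimate, $\bm M$ the interpolants of stage $k$, and $\bm y$ their fair point. Each $M_i$ has slopes in $[-\kappa,-1]$, satisfies $M_i\geq f_i$, and agrees with $f_i$ at $p_i$. Put
\[
\Delta_i(x)=\min\{|f_i(x)-f_i(p_i)|,\,|M_i(x)-M_i(p_i)|\}.
\]
We claim that, for every $x\in N_k$,
\begin{equation}\label{eq:interp}
0\leq M_i(x)-f_i(x)\leq\eta\max\{\rho_k,\Delta_i(x)\}.
\end{equation}

Descend from $[0,1]$ using $(E_k)$ and Lemma~\ref{le:resolve}. The point $x$ lies in a cell of depth $k+2$ or in a light interval, and in either case the endpoints have been queried. In the first case, the error is at most $\kappa q^{-k-2}\leq\eta\rho_k$.

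In the second case, $x$ lies between two consecutive queried points of the light interval. Since $p_i$ has been queried, one of the two, say $a$, lies weakly between $x$ and $p_i$. The increments of $f_i$ and $M_i$ from $a$ to $x$ are within a factor $1+\eta$ of each other. Their difference is at most $\eta$ times the smaller absolute increment, and hence at most $\eta\Delta_i(x)$ by monotonicity. This proves~\eqref{eq:interp}.

By $(P_k)$ and~\eqref{eq:interp}, $0\leq M_i(z_i^\star)-f_i(z_i^\star)\leq\eta\rho_k$ for all $i$. Lemma~\ref{le:stab}, applied to the ordered pair $(\bm M,\bm f)$, gives
\[
|M_i(y_i)-M_i(z_i^\star)|\leq\eta\rho_k.
\]
Thus $y_i\in N_k$ and $|M_i(y_i)-M_i(p_i)|\leq(1+2\eta)\rho_k\leq2\rho_k$. A second use of~\eqref{eq:interp} gives $0\leq M_i(y_i)-f_i(y_i)\leq2\eta\rho_k$. Adding the three errors,
\[
|f_i(y_i)-f_i(z_i^\star)|\leq4\eta\rho_k=\rho_{k+1}.
\]
\end{IEEEproof}

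\subsection{Accuracy and number of rounds}
Lemmas~\ref{le:ahead} and~\ref{le:gain} give $(P_{k_1})$. With~\eqref{eq:grid}, the output satisfies $\|\bm p-\bm x^\star\|_\infty\leq\varepsilon^2/2$. Both points are feasible, so $\|\bm p-\bm x^\star\|_1\leq2$. Therefore $\|\bm p-\bm x^\star\|_2^2\leq\varepsilon^2$.

In each stage, an agent takes at most two turns and makes one further query. A stage thus needs at most $54$ rounds. The number of stages is $3K^2+k_1=O(q^4\Gamma^2+(L+\Gamma)/\ln q)$, and the preparation takes $O(\ln m)$ rounds. \hfill\IEEEQED

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
Put $Z=\kappa+4$. Agents not used in a construction have cost $2-x$. Their demand at any level $\lambda\geq Z$ is zero.

\subsection{Dependence on the accuracy}
Let $\tau=t+1$, $\delta=\min\{1,\Gamma/(4\tau)\}$ and $\theta=\delta/(1+\delta)$. For $0\leq k\leq\tau$, put
\[
P_k=\frac{\kappa+1}{(1+\delta)^k},\quad Q_k=2(1+\delta)^k,\quad h_k=\frac12\Big(\frac\theta2\Big)^k.
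\]
Since $(1+\delta)^{2\tau}\leq\sqrt\kappa\leq(\kappa+1)/2$, we have $2\leq Q_k\leq P_k\leq\kappa+1$. Given bits $\sigma_1,\dots,\sigma_\tau$, define $z_0=1/2$, $z_{k+1}=z_k+\sigma_{k+1}\theta h_k$, and
\begin{align*}
C_k(x)&=\max\{P_k(z_k-x),\,Q_k(z_k-x)\},\\
F(x)&=\max_{0\leq k\leq\tau}C_k(x).
\end{align*}
The open intervals $U_k=(z_k-h_k,z_k+h_k)$ are nested because $\theta\leq1/2$. The two choices of $\sigma_k$ give disjoint intervals $U_k$.

The function $F$ is convex, has slopes in $[-\kappa-1,-2]$, and vanishes at $z_\tau$. Thus the costs
\[
J_1(x)=Z+x+F(x),\qquad J_2(x)=Z+1-x
\]
are admissible, and the fair point is $(z_\tau,1-z_\tau,0,\dots,0)$.

Let $y=|x-z_k|\geq h_k$, where $k<\tau$. If $x<z_k$, then
\[
C_{k+1}(x)\leq P_k\frac{1+\theta}{1+\delta}\,y\leq C_k(x).
\]
If $x>z_k$, then
\[
C_{k+1}(x)\leq-Q_k(1+\delta)(1-\theta)y=C_k(x).
\]
By nesting, the values of $F$ outside $U_k$ depend only on $\sigma_1,\dots,\sigma_k$.

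In round $k$, choose $\sigma_k$ so that the allocation of agent $1$ is outside $U_k$, and answer accordingly. After $t$ rounds, both values of $\sigma_\tau$ are consistent with all answers. The two resulting values of $z_\tau$ differ by $2h_\tau$. One of them forces an error of at least $h_\tau\geq\frac12(\delta/4)^\tau$, which is the first bound.

\subsection{Dependence on the number of agents}
Put $A=32t$, $N=A^{t+1}\leq n$, $a=1/(8N)$ and $G(x)=4/(x+a)$. For $d\in[0,1]$, let $G_d$ agree with $G$ on $[0,d]$ and follow the tangent at $d$ afterwards. This tangent vanishes at $2d+a$. On $[0,1]$, all these functions are convex with slopes in $[-256N^2,-1]$. Since $256N^2\leq\kappa$, the costs $Z+G$ and $Z+G_d$ are admissible.

Let $N_k=N/A^k$, $d_0=0$, and $d_k=2/N_{k-1}$ for $k\geq1$. We construct sets $S_0\supset\dots\supset S_t$ of agents with $|S_k|=N_k$. Through round $k$, each member of $S_k$ will have received allocations of at most $d_k$ and reported the values of $Z+G$.

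Choose $S_0$ arbitrarily. In round $k$, the budget implies that fewer than half of the members of $S_{k-1}$ receive more than $d_k$. Choose $S_k$ among the other members. Give each member of $S_{k-1}\setminus S_k$ the cost $Z+G_{d_{k-1}}$, which agrees with its earlier reports, and let it report this cost from round $k$ on. After round $t$, choose any $i\in S_t$. Give it the cost $Z+G$, and give the other members of $S_t$ the cost $Z+G_{d_t}$. Every choice of $i$ is consistent with all reports.

At level $Z$, agent $i$ demands the whole budget, so $\bm x^\star\leq\bm D(Z)$ by Lemma~\ref{le:level}. The other agents therefore receive in total at most
\[
Na+\sum_{k=1}^t2d_kN_k=\frac18+\frac{4t}A=\frac14.
\]
Thus $x_i^\star\geq3/4$ if $i$ is chosen, and $x_i^\star\leq1/4$ if another member of $S_t$ is chosen. The output is the same in both instances, so its error is at least $1/4$ in one of them. \hfill\IEEEQED

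\end{document}
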